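# On the Sparsity Threshold of Signature Using Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many true predictors can the Lasso select correctly among the $p$ components of a truncated Brownian signature? We take $q=p^\beta$ true predictors with random positions and signs, and let the truncation order grow. For the Itô signature with common inter-dimensional correlation $\rho>0$, we find the exact exponent at which the large-sample consistency rate falls from one to zero. It is the smaller of two quantities: an explicit staircase function of $\rho$, and the von Neumann entropy of the inter-dimensional correlation matrix. Below the entropy we identify the limit of the irrepresentable constant, and above it the constant diverges. The previous guarantee covers $O(\log p)$ true predictors. For the Stratonovich signature in dimension $d\ge6$, selection fails for every $\beta>1/2$, even with independent coordinates, and the exponent $1/2$ is sharp as $d\to\infty$.

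**Keywords:** Signature transform, Lasso, Irrepresentable condition, Phase transition, Von Neumann entropy

## 1 Introduction

**Background and Problem Statement.** Guo et al. (2025) compare the Itô and Stratonovich signatures through a *consistency rate*. They draw $q$ true predictors at random from the $p$ signature components, give them random coefficients, and record how often the Lasso recovers all signs. In their Brownian simulations, the rate decreases with $q$ and with the inter-dimensional correlation $|\rho|$, and it is lower for the Stratonovich signature.

Their Theorem 5 guarantees consistency of the Itô signature when $|\rho|<1/(2q_{\max}-1)$, where $q_{\max}$ is the largest number of true predictors of one order. At fixed $\rho\neq0$, this allows only $O(\log p)$ true predictors. We ask at which value of $q$ the consistency rate actually falls to zero.

Later work on signatures leaves this open. Horvath et al. (2026) let the truncation order grow, but take an irrepresentable condition as an assumption. Chevyrev et al. (2026) orthogonalize the signature, which changes the predictors. The general theory of random supports (Candès and Plan 2009, Barg et al. 2013, Ruetz and Schnass 2021) needs the largest correlation between predictors to tend to zero. In the Itô signature, a component of order $k$ has correlation $\rho$ with at least $k$ others.

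**Main Results and Contribution.** Let $q=\lfloor p^\beta\rfloor$, and let $\Omega$ be the $d\times d$ inter-dimensional correlation matrix. If all off-diagonal entries of $\Omega$ equal $\rho\in(0,1)$, the threshold for the Itô signature is

$$
\beta^*=\min\Big\{1-\frac1{m(\rho)},\ -\operatorname{tr}\Big(\frac\Omega d\log_d\frac\Omega d\Big)\Big\},
\qquad
m(\rho)=\begin{cases}3,&\rho>\sqrt2-1,\\ \lfloor1/\rho\rfloor+2,&\rho<\sqrt2-1,\end{cases}
\tag{1}
$$

away from the jumps of $m$ (Theorem 4). Three results lead to this formula.

First, for every $\Omega$ and every $\beta$ below an entropy exponent, the irrepresentable constant is determined by clusters of at most $1/(1-\beta)$ true predictors (Theorem 1).

Second, for equal correlations, the constant diverges above the entropy exponent (Theorem 2). For large $\rho$, this happens while all clusters are still harmless.

Third, we find exactly when $j$ true predictors can violate the irrepresentable condition (Theorem 3). For equal positive correlations, this replaces the bound $1/(2j-1)$ by the optimal one.

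We also treat the Stratonovich signature with independent coordinates. Its transition occurs at $\beta=1/2+O(1/\log d)$ (Theorem 5).

Several tools are borrowed. The spectral cutoff behind Theorem 1 is the typical-subspace idea of quantum coding (Hausladen et al. 1996). The proof of Theorem 2 uses a trace recursion as in randomly pivoted Cholesky (Chen et al. 2025), run over successive scales as in Krieg (2019). It also uses the second-moment method for mixtures (Ingster and Suslina 2003). The change of behavior at the entropy is analogous to the passage from benign to tempered overfitting (Mallinar et al. 2022).

**Notation.** An event holds *with high probability* (w.h.p.) if its probability tends to one as the truncation order $K\to\infty$. A quantity is *negligible* if it is at most $Ce^{-cK}$ in absolute value, where $c,C>0$ depend only on $d,\Omega,\beta$. The spectral norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. Vectors are extended by zero when needed. The $d$-ary entropy is $H_d(t)=-t\log_d\frac t{d-1}-(1-t)\log_d(1-t)$.

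**Outline.** Section 2 sets up the model, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Electronic Companion.

## 2 Background

### 2.1 Correlation Structure of Signature

Let $\mathbf X$ be a Brownian motion in $\mathbb R^d$, $d\ge2$, whose correlation matrix $\Omega$ is positive definite. For a word $x=x_1\cdots x_k$ in the letters $1,\dots,d$, put

$$
S^x=\int_{0<t_1<\dots<t_k<T}\mathrm dX^{x_1}_{t_1}\cdots\mathrm dX^{x_k}_{t_k},
$$

in the Itô or the Stratonovich sense. There are $p=(d^{K+1}-1)/(d-1)$ words of length at most $K$. Let $\Delta$ be the uncentered correlation matrix of these components.

For the Itô signature, Guo et al. (2025, Theorem 3) prove that

$$
\Delta=\operatorname{diag}\{1,\Omega,\Omega^{\otimes2},\dots,\Omega^{\otimes K}\}.
$$

We write $\operatorname{dist}$ for the Hamming distance, set to $\infty$ between words of different lengths. We call $\Omega$ *equicorrelated* if all its off-diagonal entries equal some $\rho\in(0,1)$. In that case $\Delta(x,y)=\rho^{\operatorname{dist}(x,y)}$.

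The Stratonovich matrix $\Delta$ is also positive definite, because the highest Wiener chaos component of a Stratonovich component is the Itô component with the same word.

### 2.2 Random Sparse Models and the Irrepresentable Constant

For a set $B$ of words, define the regression coefficients and the residual variance of a word $x$ by

$$
\alpha_x^B=\Delta_{BB}^{-1}\Delta_{Bx},\qquad v_B(x)=(e_x-\alpha_x^B)^\top\Delta\,(e_x-\alpha_x^B).
$$

**Definition 1.** Fix $\beta\in(0,1)$, and put $q=\lfloor p^\beta\rfloor$ and $\pi=q/p$. Let $A$ be a uniformly random set of $q$ words, and let $s\in\{\pm1\}^A$ consist of independent uniform signs. The *irrepresentable constant* and the *consistency rate* are

$$
\mathcal I=\max_{x\notin A}|\langle\alpha_x^A,s\rangle|,\qquad \mathcal R_K(\beta)=\mathbb P(\mathcal I<1).
$$

For a fixed model and a number of sample paths tending to infinity, the Lasso is sign consistent if $\mathcal I<1$ and is not sign consistent if $\mathcal I>1$ (Zhao and Yu 2006). Thus $\mathcal R_K$ is the large-sample version of the rate simulated by Guo et al. (2025, Section 4.1). Whenever we prove $\mathcal R_K\to0$, we prove that $\mathcal I>1$ w.h.p.

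## 3 Theoretical Results

Sections 3.1 and 3.2 concern the Itô signature, and Section 3.3 concerns the Stratonovich signature.

### 3.1 Limit of the Irrepresentable Constant

Define

$$
\Lambda_j=\sup\{\|\alpha_x^B\|_1:\ |B|\le j,\ x\notin B\},\qquad
h=1-\max_i\,(\Omega\log_d\Omega)_{ii}.
$$

The supremum is over words of all lengths, and it is finite by Lemma A.1. We have $0<h\le1$. For equicorrelated $\Omega$, the exponent $h$ is the von Neumann entropy of $\Omega/d$:

$$
h=-\operatorname{tr}\Big(\frac\Omega d\log_d\frac\Omega d\Big)=H_d(\kappa),\qquad \kappa=\frac{(d-1)(1-\rho)}d .
$$

**Theorem 1 (Below the entropy).** *Let $\Omega$ be any positive definite correlation matrix, and let $0<\beta<h$. Put $j_+=\lfloor\frac1{1-\beta}\rfloor$ and $j_-=\lceil\frac1{1-\beta}\rceil-1$. For every $\varepsilon>0$, w.h.p.*

$$
\Lambda_{j_-}-\varepsilon\le\mathcal I\le\Lambda_{j_+}+\varepsilon .
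$$

*In particular, $\mathcal I\to\Lambda_{j_+}$ in probability if $1/(1-\beta)$ is not an integer.*

So a random model with exponentially many true predictors behaves like the worst model with about $1/(1-\beta)$ of them. The next theorem shows that the range of $\beta$ cannot be enlarged.

**Theorem 2 (Above the entropy).** *If $\Omega$ is equicorrelated and $h<\beta<1$, then $\mathcal I\to\infty$ in probability.*

### 3.2 Sparsity Threshold of the Itô Signature

It remains to decide when $\Lambda_j<1$.

**Theorem 3 (Worst-case supports).** *Let $\Omega$ be equicorrelated, with any $d\ge2$. Put*

$$
\rho_1=\rho_2=1,\qquad\rho_3=\sqrt2-1,\qquad\rho_j=\frac1{j-1}\quad(j\ge4).
$$

*Then $\Lambda_j<1$ if $\rho<\rho_j$, and $\Lambda_j>1$ if $\rho>\rho_j$.*

Because $\Delta$ is block diagonal, every model with $\rho<\rho_{q_{\max}}$ is therefore sign consistent. The two-word case, and the star configuration that gives $1/(j-1)$, appear for Laplace-type kernels in Elvira et al. (2021). The new point is that no other configuration fails earlier, except when $j=3$.

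**Theorem 4 (Sparsity threshold).** *Let $\Omega$ be equicorrelated with $\rho\notin\{\sqrt2-1,\frac13,\frac14,\frac15,\dots\}$, and let $\beta^*$ be given by (1). Then*

$$
\lim_{K\to\infty}\mathcal R_K(\beta)=\begin{cases}1,&0<\beta<\beta^*,\\0,&\beta^*<\beta<1,\ \beta\ne h.\end{cases}
$$

When $d=2$, replacing $X^2$ by $-X^2$ reverses $\rho$ and preserves the law of $\mathcal I$. Theorem 4 therefore covers both signs of $\rho$ in the two-dimensional setting simulated by Guo et al. (2025). Table 1 evaluates (1) there. The entropy is the binding term once $|\rho|$ exceeds about $0.652$.

**Table 1.** Threshold exponents for $d=2$.

| $\lvert\rho\rvert$ | 0.15 | 0.3 | 0.4 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $1-1/m$ | 7/8 | 4/5 | 3/4 | 2/3 | 2/3 | 2/3 |
| $h$ | 0.984 | 0.934 | 0.881 | 0.722 | 0.469 | 0.286 |
| $\beta^*$ | 7/8 | 4/5 | 3/4 | 2/3 | 0.469 | 0.286 |

For incoherent designs, Candès and Plan (2009) allow $q$ of order $p/(\|\Delta\|\log p)$. Even if their hypothesis held here, this would give the exponent $1-\log_d\|\Omega\|$, which is only $0.322$ for $d=2$ and $\rho=0.6$.

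### 3.3 The Stratonovich Signature

With independent coordinates, the Itô signature has $\mathcal I=0$ at every sparsity level. The Stratonovich signature meets a square-root barrier.

**Theorem 5.** *Consider the Stratonovich signature with $\Omega=I$ and $d\ge3$.*

*(a) If $\beta<1-\log_d(2\sqrt{d-1})$, then $\mathcal R_K(\beta)\to1$.*

*(b) If $\beta>1-\log_d\sqrt{d-1}$, or if $d\ge6$ and $\beta>1/2$, then $\mathcal R_K(\beta)\to0$.*

The exponent in (a) exceeds $1/2-\log_d2$, so the two bounds meet as $d\to\infty$. The proof refines the odd–even structure of Guo et al. (2025, Theorem 4): the matrix $\Delta$ splits into blocks indexed by the free product of $d$ copies of $\mathbb Z_2$.

## 4 Conclusion

Lasso selection with the Itô signature fails for one of two reasons. Under weak correlation, a few nearly identical words enter the model together. Under strong correlation, the number of true predictors first exceeds the effective dimension $p^h$ of the signature.

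All our results take the number of paths to infinity before the truncation order. We have not treated the boundary values excluded in Theorem 4, and Theorem 2 is proved only for equicorrelated $\Omega$. For the Stratonovich signature, the exact exponent at fixed $d$ remains open, and Theorem 5 says nothing about $d=2$.

# Electronic Companion

## A Lemmas and Proofs

The matrix $\Delta$ is the Itô matrix, except in the proof of Theorem 5.

### A.1 Lemmas

**Lemma A.1.** *Let $\nu\le1$ be the least eigenvalue of $\Omega$. If $|B|\le j$, then $\Delta_{BB}\succeq\nu^{j-1}I$. Consequently $\Lambda_j<\infty$, and $v_B(x)\ge\nu^j$ for $x\notin B$.*

*Proof.* We may assume that the words have equal length. Some $k\le j-1$ positions distinguish them all. Then $\Delta_{BB}$ is the entrywise product of a principal submatrix of $\Omega^{\otimes k}$ and a correlation matrix, and the Schur product theorem gives the bound. Finiteness of $\Lambda_j$ follows from $(\alpha_x^B)^\top\Delta\,\alpha_x^B\le1$. The last claim follows by applying the bound to $B\cup\{x\}$. $\square$

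**Lemma A.2** (Ruetz and Schnass 2021, Theorem 3 and Lemma 6, with uniform weights). *Let $F$ be a symmetric $p\times p$ matrix with zero diagonal, largest absolute entry $\mu$, and largest Euclidean row norm $b$. For $r\ge2e^2\pi\|F\|$,*

$$
\mathbb P(\|F_{AA}\|\ge r)\le216p\exp\Big(-\min\Big\{\frac{r^2}{4e^2\pi b^2},\frac r{2\mu}\Big\}\Big),\qquad
\mathbb P\big(\max_x\|F_{Ax}\|_2\ge r\big)\le2p\Big(\frac{e\pi b^2}{r^2}\Big)^{r^2/\mu^2}.
$$

In particular, if $\mu$, $\pi b^2$ and $\pi\|F\|$ are negligible, then w.h.p. so are $\|F_{AA}\|$ and $\max_x\|F_{Ax}\|_2$.

**Lemma A.3.** *Fix $j$. Let $B_1,\dots,B_n$ be disjoint sets of $j$ words with prescribed signs, and let $U_i$ be a set of words disjoint from $B_i$. Suppose that $n\pi^j\to\infty$ and $\pi\max_i|U_i|\to0$. Then w.h.p., for some $i$, the set $A$ contains $B_i$ with the prescribed signs and avoids $U_i$.*

*Proof.* Give every word an independent sign and an independent uniform label in $[0,1]$. Let $A$ consist of the $q$ words with the smallest labels. Let $A^-$ and $A^+$ consist of the words with labels below $\pi/2$ and $2\pi$, respectively. Then $A^-\subset A\subset A^+$ w.h.p.

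The number of $i$ for which $B_i$ lies in $A^-$ with the prescribed signs is binomial, with mean $E=n(\pi/4)^j\to\infty$. It exceeds $E/2$ w.h.p. The expected number of these $i$ for which $U_i$ meets $A^+$ is at most $2\pi E\max_i|U_i|=o(E)$. Markov's inequality completes the proof. $\square$

For $\eta>0$, join two words of $A$ if their distance is at most $2\eta K$, and call the connected components *clusters*. The words of $A$ within distance $\eta K$ of a given $x\notin A$ lie in a single cluster $C_x$. We set $C_x=\emptyset$ if there are none. Let $V$ be the largest size of a ball of radius $2j_+\eta K$.

**Lemma A.4 (Localization).** *Let $\beta<h$, and let $\eta$ be small enough. Then $\pi V\to0$. Moreover, w.h.p. every cluster has at most $j_+$ words, and*

$$
\max_{x\notin A}\big|\langle\alpha_x^A-\alpha_x^{C_x},s\rangle\big|\le1/K .
$$

*Proof.* Write $j=j_+$. Fix $\beta'\in(\beta,h)$ and put $\lambda=d^{(1-\beta')K}$. Both $\pi\lambda$ and $p\pi^{j+1}$ are negligible. Since $V\le d^{KH_d(2j\eta)}$ for small $\eta$, we can ensure that $V\le\lambda$ and $p\pi^{j+1}V^j\to0$. The first condition gives $\pi V\to0$. The second bounds the expected number of connected $(j+1)$-subsets of $A$, so all clusters have at most $j$ words w.h.p.

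*Step 1: spectral cutoff.* Write $\Delta=L+H$, where $L$ is the spectral part of $\Delta$ with eigenvalues above $\lambda$. Both parts are positive semidefinite, and $\|H\|\le\lambda$.

Let $\Omega=\sum_l\omega_lu_lu_l^\top$ be a spectral decomposition. For a word $x$ of length $k\le K$,

$$
L(x,x)=\mathbb P(Z_1\cdots Z_k>\lambda),
$$

where the $Z_t$ are independent and $Z_t$ takes the value $\omega_l$ with probability $\omega_lu_l(x_t)^2$. We have $\mathbb E\log_dZ_t=(\Omega\log_d\Omega)_{x_tx_t}\le1-h$. By Hoeffding's inequality, $L(x,x)$ is negligible. Since $L\succeq0$, all entries of $L$ are negligible.

*Step 2: distant words.* Put $F(x,y)=H(x,y)\mathbf 1\{\operatorname{dist}(x,y)>\eta K\}$. Its entries are negligible, because $|\Delta(x,y)|\le(\max_{i\ne i'}|\Omega_{ii'}|)^{\operatorname{dist}(x,y)}$. Since $|H(x,y)|\le1$,

$$
\|F\|\le\lambda+V\le2\lambda,\qquad\sum_yF(x,y)^2\le H^2(x,x)\le\lambda .
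$$

By Lemma A.2, $\|F_{AA}\|$ and $\max_y\|F_{Ay}\|_2$ are negligible w.h.p.

Let $\Delta^0$ be obtained from $\Delta_{AA}$ by setting the entries between different clusters to zero. Then $H_{AA}-\Delta^0-F_{AA}$ is block diagonal, with blocks of size at most $j$ and negligible entries. Lemma A.1 now gives, for large $K$,

$$
\Delta_{AA}\succeq H_{AA}\succeq\tfrac12\nu^{j-1}I. \tag{A.1}
$$

*Step 3: comparison of coefficients.* Put $z=e_x-\alpha_x^{C_x}$, so that $\|z\|_1\le1+\Lambda_j$. Then

$$
\alpha_x^A-\alpha_x^{C_x}=\Delta_{AA}^{-1}(Hz)_A+\Delta_{AA}^{-1}(Lz)_A .
$$

On $C_x$ we have $\Delta z=0$, and hence $Hz=-Lz$. On $A\setminus C_x$ we have $Hz=Fz$. By Step 2 and (A.1), the first term has negligible Euclidean norm.

Call the second term $y$. By the Cauchy–Schwarz inequality and $L\preceq\Delta$,

$$
y^\top\Delta y=y^\top Lz\le(y^\top\Delta y)^{1/2}(z^\top Lz)^{1/2}.
$$

Thus $y^\top\Delta y\le z^\top Lz$, which is negligible. By (A.1), so is $\|y\|_2$.

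Therefore $\|\alpha_x^A-\alpha_x^{C_x}\|_2$ is negligible, uniformly in $x$. Hoeffding's inequality for the signs and a union bound over the $p$ words complete the proof. $\square$

**Fourier notation.** For the next two lemmas, let $\Omega$ be equicorrelated and let $h<\beta<1$. We consider only words of length $K$, identified with $\mathbb Z_d^K$. Here $A$ is a uniform subset of size $q'$, where $q/3\le q'\le q$. The symbol $\mathbb E_x$ denotes the uniform average over $\mathbb Z_d^K$.

Let $\chi_\xi$ be the characters of this group, and let $|\xi|$ count the nonzero coordinates of $\xi$. Then

$$
\Delta(x,y)=\sum_\xi\mu_{|\xi|}\chi_\xi(x-y),\qquad\mu_k=(1-\kappa)^{K-k}\Big(\frac\kappa{d-1}\Big)^k .
$$

The ratio $\omega=\mu_k/\mu_{k+1}>1$ does not depend on $k$ or $K$. Put

$$
D_k=\binom Kk(d-1)^k,\qquad w_k=D_k\mu_k,\qquad t_k=\sum_{l>k}w_l .
$$

The $w_k$ are the binomial $(K,\kappa)$ probabilities.

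Let $k_*$ be the largest $k\le(1-1/d)K$ with $D_k\le q'$. Then $k_*/K$ tends to the solution of $H_d(\gamma)=\beta$ in $(\kappa,1-1/d)$. The successive ratios are

$$
\frac{D_{k+1}}{D_k}=(d-1)\frac{K-k}{k+1},\qquad\frac{w_{k+1}}{w_k}=\frac{\kappa}{1-\kappa}\cdot\frac{K-k}{k+1}.
$$

Hence there are constants $1<b_0<b_1$ and $\delta>0$ such that, for large $K$,

$$
\begin{aligned}
&D_{k+1}\ge b_0D_k,\quad w_{k+1}\ge w_k/b_1&&(0\le k\le k_*),\\
&D_{k+1}\le b_1D_k,\quad w_{k+1}\le w_k/b_0&&(k\ge k_*-\delta K).
\end{aligned}\tag{A.2}
$$

The last inequality is where $\beta>h$ is used.

**Lemma A.5 (Residual variance).** *We have $\mathbb E\,\mathbb E_x\,v_A(x)\le Cw_{k_*}$.*

*Proof.* For a set $B$, put $Q=\Delta-\Delta_{\cdot B}\Delta_{BB}^{-1}\Delta_{B\cdot}$ and $\tau=\mathbb E_xQ(x,x)=\mathbb E_xv_B(x)$. Adding a uniform word $y$ to $B$ decreases $\tau$ on average by

$$
J=\mathbb E_{x,y}\frac{Q(x,y)^2}{Q(y,y)},
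$$

with the convention $0/0=0$.

Put $\Pi=\sum_{|\xi|\le k}\chi_\xi$ and $\bar D_k=\sum_{l\le k}D_l$. Since $0\preceq Q\preceq\Delta$, the numbers $\mathbb E_{x,y}Q(x,y)\chi_\xi(x-y)$ lie in $[0,\mu_{|\xi|}]$. They sum to $\tau$. By the Cauchy–Schwarz inequality,

$$
\tau-t_k\le\mathbb E_{x,y}Q(x,y)\Pi(x-y)\le(J\tau\bar D_k)^{1/2}.
$$

It follows that $J\ge(\tau-2t_k)/\bar D_k$.

Let $\tau_i$ be the expectation of $\tau$ after $i$ independent uniform words. We have shown that, for every $k$,

$$
\tau_{i+1}-2t_k\le(1-1/\bar D_k)(\tau_i-2t_k).
$$

By (A.2), $t_{k-1}\le(1+b_1)t_k$ for $0\le k\le k_*$. Choose an integer $n_0$ with $3(1+b_1)e^{-n_0}\le1$. Then $\tau_i\le3t_{k-1}$ implies $\tau_{i+n_0\bar D_k}\le3t_k$.

Start from $\tau_0=1=t_{-1}$. The bound $3t_k$ is reached after $n_0\sum_{l\le k}\bar D_l\le CD_k$ words. This number is at most $q'$ when $k=k_*-k_0$, for a suitable constant $k_0$. Thus

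$$
\tau_{q'}\le3(1+b_1)^{k_0}t_{k_*}\le Cw_{k_*},
$$

where the last step uses the second line of (A.2). Finally, a uniform $q'$-subset can be coupled to contain $q'$ independent uniform words, and $v_B$ decreases as $B$ grows. $\square$

Fix integers $\ell,R\ge1$, and put $k=k_*-\ell$ and $D=D_k$. By (A.2), $q'/D\le b_1^{\ell+1}$. For a set $I$ of at most $R$ positions, define the real functions

$$
\psi=\frac1D\sum_{|\xi|=k}\chi_\xi,\qquad\psi_I(y)=\psi(y)\,\mathbf 1\{y_t=0\text{ for all }t\in I\}.
$$

**Lemma A.6 (Test functions).** *As $K\to\infty$, the following hold.*

*(a) $\psi_I(0)=1$ and $\psi_I^\top\Delta^{-1}\psi_I\le\omega^Rb_0^{-\ell}/w_{k_*}$.*

*(b) $\mathbb E_x\psi(x)^2=1/D$, and $D\,\mathbb E_x\psi(x)^4$ is exponentially small in $K$.*

*(c) The variable $Z=\mathbb E_{x,x'}\sum_{I,I'}\big(\sum_{a\in A}\psi_I(a-x)\psi_{I'}(a-x')\big)^2$ has exponentially small expectation.*

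*Proof.* (a) The indicator in $\psi_I$ is the average of the characters supported in $I$. So the Fourier coefficients of $\psi_I$ lie in $[0,1/D]$, sum to one, and vanish when $|\xi|>k+R$. Hence

$$
\psi_I^\top\Delta^{-1}\psi_I=\sum_\xi\frac{\hat\psi_I(\xi)^2}{\mu_{|\xi|}}\le\frac1{D\mu_{k+R}}=\frac{\omega^R}{w_k}.
$$

By (A.2), $w_k\ge b_0^\ell w_{k_*}$.

(b) The first claim is Parseval's identity. For the second, $D\,\mathbb E_x\psi^4=\mathbb P(|\xi_1+\xi_2+\xi_3|=k)$, where the $\xi_i$ are independent and uniform on $\{|\xi|=k\}$.

Define $r$ by $(1-1/d)(1-r)=k/K$. It stays bounded away from $0$ and $1$. Consider a vector whose coordinates are independently set to zero with probability $r$, and are otherwise uniform on $\mathbb Z_d$. Conditioning it on $|\xi|=k$, an event of probability at least $1/(K+1)$, gives the law of $\xi_i$. The sum of three unconditioned copies has the same form with $r^3$ in place of $r$, so its expected weight exceeds $k$ by at least $cK$. Hoeffding's inequality gives the bound $(K+1)^3e^{-c'K}$.

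(c) Put $\Phi_I=\sum_\xi\hat\psi_I(\xi)^2\chi_\xi$. The $(I,I')$ term of $Z$ equals $\sum_{a,a'\in A}\Phi_I(a-a')\Phi_{I'}(a-a')$. The bounds on $\hat\psi_I$ give $\Phi_I(0)\le D^{-1}$ and $\mathbb E_x\Phi_I^2\le D^{-3}$. Two distinct words both lie in $A$ with probability at most $(q'/d^K)^2$. Hence

$$
\mathbb EZ\le(K+1)^{2R}\big(q'D^{-2}+q'^2D^{-3}\big),
$$

which is exponentially small. $\square$

### A.2 Proofs

***Proof of Theorem 1.*** The upper bound follows from Lemma A.4, since $|\langle\alpha_x^{C_x},s\rangle|\le\Lambda_{j_+}$.

For the lower bound, choose $B$ and $x\notin B$, all of one length $k_0$, with $1\le|B|\le j_-$ and $\|\alpha_x^B\|_1>\Lambda_{j_-}-\varepsilon/2$. Appending a common suffix $w$ of length $K-k_0$ does not change correlations, and the sets $Bw$ are disjoint. Prescribe on $Bw$ the signs of $\alpha_x^B$, choosing arbitrarily at zero entries. Let $U_w$ consist of the other words within distance $2\eta K$ of $Bw$.

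Since $j_-(1-\beta)<1$ and $\pi V\to0$, Lemma A.3 applies. So w.h.p. some $Bw$ is a cluster with the prescribed signs, with $xw\notin A$ and $C_{xw}=Bw$. Lemma A.4 gives $\mathcal I\ge\|\alpha_x^B\|_1-1/K$. $\square$

***Proof of Theorem 2.*** The plan is to bias the signs so that one false predictor violates the condition, and to show that the bias is undetectable when that predictor is chosen at random.

By block diagonality, it suffices to consider words of length $K$. W.h.p. their number $q'$ in $A$ lies in $[q/3,q]$, and we condition on $q'$. Write $\alpha_x=\alpha_x^A$. Fix $M\ge1$ and $\varepsilon>0$.

For any vector $\alpha$ and uniform signs, the Kolmogorov–Rogozin inequality (Rogozin 1961) gives

$$
\mathbb P(|\langle\alpha,s\rangle|\le M)\le C_0M\Big(\sum_a\min\{\alpha(a)^2,1\}\Big)^{-1/2},\tag{A.3}
$$

with an absolute constant $C_0$. Choose $R$ with $C_0M/\sqrt R\le\varepsilon$. Then choose $\ell$ with $C\omega^Rb_0^{-\ell}\le\varepsilon/16$, where $C$ is the constant of Lemma A.5.

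*Step 1: good words.* Let $\mathcal X$ be the set of $x$ such that

1. $v_A(x)\,\psi_I^\top\Delta^{-1}\psi_I\le1/4$ for all $|I|\le R$;
2. $\sum_{a\in A}\psi(a-x)^2\le8b_1^{\ell+1}$;
3. $|\psi(a-x)|\le1/K$ for all $a\in A$.

By Lemmas A.5 and A.6(a), with probability at least $1-\varepsilon$ we have $\mathbb E_xv_A(x)\cdot\max_I\psi_I^\top\Delta^{-1}\psi_I\le1/16$. The first condition then holds for at least $3/4$ of the words. By Lemma A.6(b) and Markov's inequality, the second holds for at least $7/8$ of the words, and the third for a fraction $1-o(1)$.

Thus, with probability at least $1-\varepsilon-o(1)$, the set $\mathcal X$ contains at least half of all words and $Z\le1/K$. Fix such an $A$. The third condition implies $\mathcal X\cap A=\emptyset$.

If some $x\in\mathcal X$ has $\sum_a\min\{\alpha_x(a)^2,1\}>R$, then (A.3) gives $\mathbb P(\mathcal I\le M\mid A)\le\varepsilon$. Assume from now on that there is no such $x$.

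*Step 2: directions of bias.* For $x\in\mathcal X$, the set $B_x=\{a:|\alpha_x(a)|>1\}$ has at most $R$ words. For each of them, choose a position where it differs from $x$, and let $I_x$ be the set of these positions.

Put $g=\psi_{I_x}(\cdot-x)$, and let $u_x$ be its restriction to $A$. Then $u_x$ vanishes on $B_x$. By the Cauchy–Schwarz inequality and the first condition,

$$
|1-\langle\alpha_x,u_x\rangle|=|(e_x-\alpha_x)^\top g|\le\big(v_A(x)\,g^\top\Delta^{-1}g\big)^{1/2}\le\tfrac12.\tag{A.4}
$$

Put $M'=M+\sqrt{R/\varepsilon}$ and $\Theta=4M'/\varepsilon$. For $\theta\in[0,\Theta]$ and $K>\Theta$, let $\mathbb Q_{x,\theta}$ be the law of independent signs with means $\theta u_x(a)$. Let $\mathbb Q$ be the mixture of these laws over uniform $x\in\mathcal X$ and uniform $\theta\in[0,\Theta]$.

*Step 3: the bias is undetectable.* Let $\mathbb P_0$ be the uniform law of the signs. Averaging over independent copies $(x,\theta)$ and $(x',\theta')$,

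$$
\mathbb E_0\Big(\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P_0}\Big)^2
=\operatorname{avg}\prod_{a\in A}\big(1+\theta\theta'u_x(a)u_{x'}(a)\big)
\le\operatorname{avg}\exp\big(\Theta^2|\langle u_x,u_{x'}\rangle|\big).
$$

These inner products are bounded by $8b_1^{\ell+1}$, and their mean square is at most $4Z\le4/K$. The right side is therefore $1+o(1)$. So the total variation distance between $\mathbb Q$ and $\mathbb P_0$ tends to zero.

*Step 4: the bias forces a violation.* Under $\mathbb Q_{x,\theta}$, write $\langle\alpha_x,s\rangle=Y_0+Y_1$, where $Y_0$ is the contribution of $B_x$. The law of $Y_0$ does not depend on $\theta$. The variable $Y_1$ is independent of $Y_0$, with mean $\theta\langle\alpha_x,u_x\rangle$ and variance at most $R$.

Fix the value of $Y_0$. By (A.4), the set of $\theta$ with $|Y_0+\theta\langle\alpha_x,u_x\rangle|\le M'$ has length at most $4M'=\varepsilon\Theta$. For every other $\theta$, Chebyshev's inequality bounds the probability of $|Y_0+Y_1|\le M$ by $\varepsilon$. Hence $\mathbb Q(\mathcal I\le M)\le2\varepsilon$.

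Combining the steps gives $\limsup_K\mathbb P(\mathcal I\le M)\le3\varepsilon$. Both $M$ and $\varepsilon$ were arbitrary. $\square$

***Proof of Theorem 3.*** Use the letters $0,\dots,d-1$, and take $x=0\cdots0$ without loss of generality. Write $|b|=\operatorname{dist}(x,b)$, $r_b=\rho^{|b|}$ and $\alpha=\alpha_x^B$.

*Violating configurations.* Let $B$ consist of $j$ words, each differing from $x$ in one position, with all these positions distinct. Then $\|\alpha\|_1=j\rho/(1+(j-1)\rho^2)$, which exceeds one when $(j-1)\rho>1$. If $x=00$ and $B=\{10,01,11\}$, then $\alpha=(\rho,\rho,-\rho^2)$, and $\|\alpha\|_1>1$ when $\rho>\sqrt2-1$.

*At most two words.* Clearly $\Lambda_1=\rho$. Let $B=\{a,b\}$ with $r_a\ge r_b$, and put $g=\Delta(a,b)$. The triangle inequality gives $g\ge r_ar_b$ and $r_b\ge r_ag$. Hence

$$
\|\alpha\|_1=\max\Big\{\frac{r_a+r_b}{1+g},\frac{r_a-r_b}{1-g}\Big\}\le\max\Big\{\frac{r_a+r_b}{1+r_ar_b},r_a\Big\}\le\frac{2\rho}{1+\rho^2}<1 .
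$$

Now let $j\ge3$, $\rho<\rho_j$ and $|B|\le j$. We may assume that all words have the length of $x$. Split $B$ into the set $B_1$ of its $i$ *neighbors*, meaning words with $|b|=1$, and the set $B_2$ of its $l$ other words. All final bounds below depend only on $\rho$ and on integers bounded by $j$. Strict inequalities therefore survive the supremum defining $\Lambda_j$.

*Step 1: a sign inequality.* Suppose that $Gu=f$, where $G$ has diagonal entries at least $\delta$ and off-diagonal entries in $[0,g]$. Let $u$ have $n_+$ positive entries with sum $P$, and $n_-$ negative entries with sum $-N$. Summing the corresponding equations gives

$$
\delta P\le\sum_{u_b>0}f_b+n_+gN,\qquad\delta N\le-\sum_{u_b<0}f_b+n_-gP.\tag{A.5}
$$

Suppose in addition that $0\le f\le\rho^2$ and $g=\rho$. With $y=\rho/\delta$, and provided that $n_+n_-y^2<1$,

$$
N\le n_-yP,\qquad P\le\frac{n_+\rho y}{1-n_+n_-y^2}.\tag{A.6}
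$$

*Step 2: no neighbors.* If $i=0$, apply (A.6) to $\Delta_{BB}\alpha=r$ with $\delta=1$. It gives $\|\alpha\|_1<1$ as soon as $n_+\rho^2(1+n_-+n_-\rho)<1$. This expression is at most $(1+\rho)\rho^2(j+1)^2/4$. That is below $12\sqrt2-16<1$ for $j=3$, and below $25/27$ for $j\ge4$.

*Step 3: eliminating $x$ and the neighbors.* Let $i\ge1$. Put $G'=\Delta_{BB}-rr^\top$ and $u=G'^{-1}r$. The Sherman–Morrison formula gives $\alpha=v_B(x)u$ and $v_B(x)=1/(1+r^\top u)$. Therefore

$$
1-\|\alpha\|_1=v_B(x)(1-\sigma),\qquad\sigma=\sum_{b\in B}(|u_b|-r_bu_b).
$$

By Lemma A.1, it suffices to bound $\sigma$ by a constant below one.

Represent the letter $0$ by a unit vector $e$. Represent each letter $c\ne0$ by $\rho e+\zeta_c$, where $\zeta_c\perp e$ and

$$
\langle\zeta_c,\zeta_{c'}\rangle=(1-\rho)(\rho+\mathbf 1_{c=c'}).
$$

A word is represented by the tensor product of its letters. Then $G'$ is the Gram matrix of these products after the term without a factor $\zeta$ is removed.

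Suppose that $n_t$ neighbors differ from $x$ at position $t$. The projection of $\zeta_c$ on their vectors $\zeta$ has nonnegative coefficients. These sum to $1$ if $c$ is one of their letters, and to $n_t\rho/(1+n_t\rho)$ otherwise. The residuals of these projections have nonnegative inner products.

For $b\in B_2$, let $\theta_b$ be the total of these coefficient sums over the nonzero positions of $b$. Then $0\le\theta_b\le\min\{|b|,i\}$. The regression matrix $\Gamma=G_{11}'^{-1}G'_{12}$ has entries in $[0,\rho]$ and column sums $\theta_b\rho^{|b|-1}$. Block elimination gives

$$
u_{B_1}=u^0-\Gamma u_{B_2},\qquad Gu_{B_2}=f,\qquad f_b=\rho^{|b|}(1-\theta_b).
$$

Here $G=G'_{22}-G'_{21}\Gamma$, and $u^0$ equals $\rho/((1-\rho)(1+n_t\rho))$ at a neighbor in position $t$.

The matrix $G$ is the Gram matrix of the residuals, so its entries are nonnegative. Since $G'$ and $\Gamma$ have nonnegative entries, we also have $G(a,b)\le\rho^{\operatorname{dist}(a,b)}$. Terms with at least two factors $\zeta$, or with a factor $\zeta$ at a position without neighbors, survive the projection. Hence the diagonal of $G$ is at least $\delta$, where we take

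$$
(\delta,c)=(1-\rho^2,\ \rho)\quad\text{if }i=1,\qquad(\delta,c)=\big((1-\rho^2)^2,\ 2\rho-\rho^2\big)\quad\text{if }i\ge2 .
$$

The bound on $\theta_b$ and $\rho<1/2$ give $|f_b|\le\rho^2$, with $f\ge0$ if $i=1$. They also give

$$
0\le c_b:=\rho^{|b|}+(1-\rho)\theta_b\rho^{|b|-1}\le c .
$$

Let $P,N,n_\pm$ now refer to $u_{B_2}$. We claim that it suffices to prove

$$
\Sigma:=\frac{i\rho}{1+\rho}+P+(1+c)N<1.\tag{A.7}
$$

Put $t=i\rho/(1+\rho)$. If (A.7) holds, then $P<1-t$. Also $(1-\rho)(1+i\rho)\le1+t$, so $u^0\ge\rho/(1+t)\ge\rho P$. Thus $u_{B_1}\ge0$, and

$$
\sigma=(1-\rho)\sum_{a\in B_1}u^0_a+\sum_{b\in B_2}(|u_b|-c_bu_b)\le\Sigma .
$$

This proves the claim. If $l=0$, then (A.7) holds because $(j-1)\rho<1$. Assume $l\ge1$.

*Step 4: one neighbor.* Put $y=\rho/(1-\rho^2)$ and $z=\rho/(1-\rho)$. By (A.6), condition (A.7) follows from

$$
n_+\rho z+n_+n_-(\rho z^2+y^2)<1 .
$$

We have $\rho z\le\rho z^2+y^2$ and $n_++n_-+1\le j$. So the left side is at most $\lfloor j^2/4\rfloor(\rho z^2+y^2)$, which increases with $\rho$. At $\rho=\rho_3$ and $j=3$, it equals $\sqrt2-\frac12$. At $\rho=\rho_j$ with $j\ge4$, it is at most

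$$
\frac{j^2}{4(j-1)(j-2)^2}+\frac{(j-1)^2}{4(j-2)^2}\le\frac{43}{48}.
$$

*Step 5: at least two neighbors, $j\ge5$.* Here $\rho<1/4$ and $l\rho\le(j-2)\rho\le1-\rho$, so $\delta-l\rho/2\ge1/2$. Moreover,

$$
\rho^2(P+N)\ge u_{B_2}^\top Gu_{B_2}\ge\frac\delta l(P+N)^2-2\rho PN\ge\Big(\frac\delta l-\frac\rho2\Big)(P+N)^2 .
$$

Hence $P+N\le2l\rho^2$. Since $2\rho(1+\rho)(1+c)\le115/128$, we obtain $\Sigma\le j\rho/(1+\rho)<1$.

*Step 6: at least two neighbors, $j\in\{3,4\}$.* If $l=1$, then

$$
\Sigma\le\frac{(j-1)\rho}{1+\rho}+\frac{\rho^2(1+2\rho-\rho^2)}{(1-\rho^2)^2}.
$$

This bound is strictly increasing in $\rho$. At $\rho=\rho_j$, it equals $1$ for $j=3$ and $31/32$ for $j=4$.

The only remaining case is $j=4$ with $i=l=2$. Here $\rho<1/3$, $\delta\ge64/81$ and $1+c\le14/9$. It suffices to show that $P+\frac{14}9N<\frac12$. We apply (A.5) in three cases.

- If the two entries of $u_{B_2}$ do not have opposite signs, then $P+N\le2\rho^2/\delta\le9/32$. This gives the bound $7/16$.
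- If they have opposite signs and the two words are at distance at least two, then $g=\rho^2$ is allowed. Thus $P,N\le\rho^2/(\delta-\rho^2)\le9/55$, which gives $23/55$.
- Otherwise, the words $b_+$ and $b_-$ carrying the positive and negative entries are at distance one. Because $i=2$ and $\rho/(1+\rho)\le1/4$, either $\theta_{b_-}\le5/4$, or $b_-$ agrees with both neighbors at their two distinct positions. In the first case $f_{b_-}\ge-\rho^2/4$. In the second case $\theta_{b_+}\ge1$, so $f_{b_+}\le0$. In both cases $P+N\le\frac54\rho^2/(\delta-\rho)\le45/148$, which gives $35/74$.

All three bounds are below $1/2$. $\square$

***Proof of Theorem 4.*** Write $m=m(\rho)$. Then $\rho_m<\rho<\rho_{m-1}$, so Theorem 3 gives $\Lambda_{m-1}<1<\Lambda_m$.

If $\beta<\beta^*$, then $\beta<h$ and $j_+\le m-1$, and Theorem 1 gives $\mathcal I<1$ w.h.p. If $\beta^*<\beta<h$, then $j_-\ge m$, and Theorem 1 gives $\mathcal I>1$ w.h.p. Theorem 2 covers $\beta>h$. $\square$

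***Proof of Theorem 5.*** By scaling, take $T=1$ and unit variances. By Guo et al. (2025, Proposition 2), $\mathbb ES^w=1/(2^nn!)$ if $w=i_1i_1\cdots i_ni_n$, and $\mathbb ES^w=0$ otherwise. The shuffle identity then gives

$$
\mathbb E[S^uS^v]=\frac{\mathcal N(u,v)}{2^nn!},
$$

where $2n$ is the total length and $\mathcal N(u,v)$ counts the shuffles of $u$ and $v$ that have this paired form. The expectation vanishes if the total length is odd.

Each pair in such a shuffle consists of two adjacent letters of one word, or of one letter from each word. Consequently:

$(\ast)$ If $\Delta(u,v)\ne0$, then deleting some disjoint pairs of equal adjacent letters from $u$ and from $v$ leaves the same word.

(a) By $(\ast)$, correlated words represent the same element of $\mathbb Z_2*\dots*\mathbb Z_2$. The Cayley graph of this group is the $d$-regular tree, whose adjacency operator has norm $2\sqrt{d-1}$ (Kesten 1959). So at most $(2\sqrt{d-1})^{k+l}$ pairs of words of lengths $k$ and $l$ represent the same element.

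The expected number of such pairs of distinct words in $A$ is at most $4\pi^2(2\sqrt{d-1})^{2K}$, which tends to zero. If there is no such pair, then $\Delta_{AA}=I$, and each false predictor is correlated with at most one true predictor. Since $\Delta$ is positive definite, $\mathcal I<1$.

(b) *A violating pair.* Let $g$ be a word of length $K-4$ that begins with $21$, and let $a,b\in\{0,2,4\}$. Consider a paired shuffle of $1^ag$ and $1^bg$. Its first letter $2$ must be paired with the first $2$ of the other word. So all $a+b$ leading ones come first, and

$$
\mathcal N(1^ag,1^bg)=\binom{a+b}a\mathcal N(g,g).
$$

The correlation $c_{ab}=\Delta(1^ag,1^bg)$ therefore does not depend on $g$. As $K\to\infty$, it tends to $\binom{a+b}a\big/\sqrt{\binom{2a}a\binom{2b}b}$.

Suppose that $A$ contains $g$ and $1^4g$ with positive signs, and no other word correlated with $g$, $1^2g$ or $1^4g$. Then $1^2g\notin A$, and

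$$
\mathcal I\ge\frac{c_{02}+c_{24}}{1+c_{04}}\longrightarrow\frac{1/\sqrt6+\sqrt{15/28}}{1+1/\sqrt{70}}>1.01 .
$$

The pairs $\{g,1^4g\}$ are disjoint, so it remains to verify the hypotheses of Lemma A.3.

*Counting correlated words.* Let $u$ have length at least $K-4$ and at most $n$ pairs of equal adjacent letters. By $(\ast)$, a correlated word of length at most $K$ arises by deleting $a$ pairs and inserting $b\le a+2$ pairs. For every $t\ge1$, the number of such words is at most

$$
\sum_a\binom na\sum_{b\le a+2}\binom Kbd^b\le t^2(1+t)^n(1+d/t)^K.\tag{A.8}
$$

Suppose first that $\beta>1-\log_d\sqrt{d-1}$. Use the $(d-1)^{K-6}$ words $g$ with no equal adjacent letters. Then $\pi^2(d-1)^K\to\infty$. Also $n\le3$, so (A.8) with $t=K$ is polynomial in $K$. Lemma A.3 applies.

Suppose next that $d\ge6$ and $1/2<\beta\le1-\log_d\sqrt{d-1}$, so that $\pi\le C(d-1)^{-K/2}$. We have

$$
(1+d^2)^{1/d}(1+1/d)<\sqrt{d-1},
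$$

because the left side decreases in $d$ and is below $2.14$ at $d=6$. Choose $\delta>1/d$ such that the inequality remains true with exponent $\delta$ in place of $1/d$.

Use the words $g$ with at most $\delta K$ pairs of equal adjacent letters. By the law of large numbers there are $(1-o(1))d^{K-6}$ of them, and $\pi^2d^K\to\infty$. With $n\le\delta K+3$ and $t=d^2$, the bound (A.8) is $o(1/\pi)$. Lemma A.3 applies again. $\square$
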